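\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ul}{\underline}
\newcommand{\BE}{\mathrm{BE}_{\mathrm{vol}}}
\newcommand{\dvol}{\,d\varepsilon_{\mathrm{vol}}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\vM}{{\vec M}}
\newcommand{\cP}{\mathcal{P}_N}

\title{Exact and Approximate Berezin Integral Formulas for Multicomponent Log-Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the partition function of a one-dimensional log-gas with $J$ species can be written, for all potentials at once, as the Berezin integral of the exponential of an alternating tensor. The species may repel according to any symmetric matrix $K$ of non-negative real exponents. We prove that exact formulas built from integrals of bounded multiplicity exist for every total charge if and only if $K$ is integral and the relation ``$K_{jk}$ is odd'' is transitive. In that case single and double integrals suffice, and for at most $M$ particles we need only $M(\log_2(J\kappa)+5)+3$ anticommuting variables, where $\kappa$ is the largest exponent. The formula of Wolff and Wells uses a number of variables linear in the charges. For one species, our count is optimal up to an absolute constant among formulas of the same shape. For every $K$, and so for all positive real charges and temperatures, we also give a formula in $O_K(M^2\log(M/\epsilon))$ variables with relative error at most $\epsilon$, uniformly over all weights with finite moments.
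\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider finitely many particles on the real line, repelling one another logarithmically and confined by an external field. They come in $J$ species, with charges $L_1,\ldots,L_J>0$. At inverse temperature $\beta$, two particles of species $j$ and $k$ contribute $|x-y|^{K_{jk}}$ to the Boltzmann factor, where $K_{jk}=\beta L_jL_k$. We allow $K$ to be any nonzero symmetric matrix with non-negative entries. Two ensembles will concern us:
\begin{enumerate}
\item \emph{The Canonical Ensemble}, where the size of every species is prescribed.
\item \emph{The Isocharge Grand Canonical Ensemble}, where only the total charge $N$ is prescribed.
\end{enumerate}

Wolff and Wells \cite{WW} expressed the partition function $Z_N$ of the second ensemble as a Berezin integral whose data are single and double integrals against the weights. Their theorem requires $K_{jk}=\beta L_jL_k$ with every $\sqrt\beta L_j$ an integer, and it uses $\sqrt\beta N$ or $\sqrt\beta N+1$ anticommuting variables. We improve it in three ways.

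First, we find every matrix $K$ for which exact formulas, valid for all weights and built from integrals of bounded multiplicity, exist for all $N$ (Theorem \ref{thm:exact}). Integrality is not the whole answer: there is also a parity condition. The multiplicity needed is always one, two, or unbounded.

Second, when exact formulas exist, we make the number of variables per particle logarithmic in the largest exponent, uniformly in the number of particles (Theorem \ref{thm:size}). For a single species this has the optimal order among formulas of the shape used in \cite{WW}.

Third, we remove the restriction on temperature and charges entirely, at the cost of a prescribed relative error that does not depend on the potential (Theorem \ref{thm:real}). By the first result, some error is unavoidable in general.

\subsection{Historical context}

The log-gas description of eigenvalues goes back to Dyson \cite{Dyson} and is developed at length in \cite{Forrester}. For one species and $\beta=1,4$, the partition function is a Pfaffian by de Bruijn's identities \cite{deBruijn}, and this is the starting point for computing correlations. Pfaffian structure persists for a mixture of charges $1$ and $2$ at $\beta=1$ \cite{RSX}. Exponents which are not products of charges arise from Halperin's wave functions \cite{Halperin}, and Forrester and Sinclair \cite{FS} treat one such plasma by Pfaffian methods.

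\subsection{Hyperpfaffian partition functions}

For one species and even $\beta$, products of Vandermonde determinants give Grassmann and hyperdeterminant formulas with $\beta$ variables per particle \cite{SP,LT03}. Confluent Vandermonde determinants give Hyperpfaffians with $L$ variables per particle when $\beta=L^2$. This is due to Luque and Thibon \cite{LT02} for even $L$, and to Sinclair \cite{S1} for odd $L$. Sinclair also treated $\beta=L^2+1$ for odd $L$ and an even number of particles. He then allowed several integer charges, at most one of them odd \cite{S2}, and \cite{WW} dropped that last condition. Wolff \cite{Wolff} obtained every integer $\beta$ as a limit of Hyperpfaffians. Recent work on correlations \cite{SW} and Hirota identities \cite{S3} concerns $\beta=L^2$.

We do not use Vandermonde determinants, but we borrow several other ideas. Theorem \ref{thm:real} rests on Kahane's quasi-helices \cite{Kahane}, which sharpen the snowflake embeddings of \cite{Assouad} in the case of the line. Writing the coefficients of a circuit as sums of products of local weights is familiar from algebraic complexity \cite{Valiant,Malod}, where Hyperpfaffians are known to be universal \cite{IW}. Our obstruction is a statement about Naslund's partition rank \cite{Naslund}, and its last step is the dimension count behind geometric rank \cite{KMZ}. Our lower bound is a rank argument of the kind used for Laughlin states in \cite{ILO}.

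\subsection{The multicomponent setup}

Let $\ul m=\{1,\ldots,m\}$. A \emph{population} is a vector $\vM\in\Z_{\ge0}^J$. Given $\vM$, we write $m=\sum_jM_j$ and $\vM!=\prod_jM_j!$, and we let $s_1\le\cdots\le s_m$ be the list containing each $j$ exactly $M_j$ times. A \emph{weight} is a measurable function $w_j\ge0$ on $\R$ with all moments finite, and $d\mu_j=w_j\,dx$. Put
\[
\Omega_\vM(x)=\prod_{a<b}|x_b-x_a|^{K_{s_as_b}},\qquad
Z_\vM=\frac1{\vM!}\int_{\R^m}\Omega_\vM\,d\mu_\vM,\qquad
d\mu_\vM=\prod_{a=1}^md\mu_{s_a}(x_a),
\]
with $0^0=1$. Let $\cP$ be the set of populations with $\vec L\cdot\vM=N$. For fugacities $z_j>0$, set
\[
Z_N=\sum_{\vM\in\cP}z^\vM Z_\vM,\qquad z^\vM=z_1^{M_1}\cdots z_J^{M_J}.
\]
Throughout, $M$ is the largest number of particles in a population of $\cP$, and we consider only those $N$ with $M\ge2$. Thus $M\le N/\min_jL_j$ and $|\cP|\le(M+1)^J$. We write $\kappa=\max K_{jk}$. The \emph{physical case} is $K_{jk}=\beta L_jL_k$. There a potential $U$ gives the weights $w_j=e^{-\beta L_jU}$, and we allow $U$ to take the value $+\infty$.

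\section{Preliminary definitions}

\subsection{The Berezin integral}

A \emph{form} is an element of the exterior algebra $\bigwedge(\R^n)$ on generators $\varepsilon_1,\ldots,\varepsilon_n$. We omit wedge signs. Even forms are central, and odd forms anticommute and square to zero. The Berezin integral $\int\omega\dvol$ is the coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $\omega$. For $\omega$ without scalar component, put
\[
\BE(\omega)=\int\exp(\omega)\dvol .
\]
This is a polynomial in the coefficients of $\omega$. It is the Hyperpfaffian of $\omega$ when $\omega$ is homogeneous of even degree dividing $n$. When we adjoin a new block of generators, its volume form multiplies the old one.

\subsection{Berezin formulas}

A \emph{Berezin formula} of \emph{dimension} $n$ and \emph{depth} $\ell$ is an identity $Z_N=\BE(\omega)$, valid for all weights and fugacities, in which
\[
\omega=\omega_\emptyset+\sum_{p=1}^{\ell}\ \sum_{(j_1,\ldots,j_p)\in\ul J^p}z_{j_1}\cdots z_{j_p}\int_{\R^p}\omega_{j_1\ldots j_p}(x)\,d\mu_{j_1}(x_1)\cdots d\mu_{j_p}(x_p).
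\]
The form $\omega_\emptyset$ and the kernels $\omega_{j_1\ldots j_p}$ take values in $\bigwedge(\R^n)$ and have no scalar component. The kernels are measurable and polynomially bounded. These data may depend on $K,\vec L,N$, but not on the weights or fugacities.

\subsection{Standard forms}

A \emph{parity pattern} declares the species $1,\ldots,r$ \emph{even} and the others \emph{odd}, and divides the odd species into intervals called \emph{classes}. Write $j\sim k$ if $j$ and $k$ lie in the same class. Fix an even form $\gamma_0$, an odd form $\xi$, and measurable, polynomially bounded forms $\alpha_j(x)$ having the parity of species $j$. None has a scalar component or depends on the weights or fugacities. Define $\gamma_j=\int\alpha_j\,d\mu_j$ for $j\in\ul J$, and for $j,k>r$ define
\[
\eta_{j,k}=\begin{cases}
\iint_{x<y}\alpha_j(x)\alpha_k(y)\,d\mu_j(x)\,d\mu_k(y)&\text{if }j\sim k,\\
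\gamma_j\gamma_k&\text{if }j\not\sim k\text{ and }j<k,\\
0&\text{otherwise.}
\end{cases}
\]
The associated \emph{standard form} is
\begin{equation}\label{eq:standard}
\omega=\gamma_0+\sum_{j=1}^rz_j\gamma_j+\sum_{j,k>r}z_jz_k\eta_{j,k}+\sum_{j>r}z_j\gamma_j\xi .
\end{equation}

Call $K$ \emph{admissible} if its entries are integers and $K_{kl}$ is odd whenever $K_{jk}$ and $K_{jl}$ are odd for some $j$. The indices need not be distinct. After renumbering the species, an admissible $K$ determines a parity pattern in which $j\sim k$ exactly when $K_{jk}$ is odd. A \emph{standard formula} is a Berezin formula given by \eqref{eq:standard} for this pattern. Its depth is at most two. The formulas of \cite{WW} are standard: there is at most one class, $\gamma_0=0$, the coefficients of $\alpha_j$ are Wronskians, and $\xi$ is zero or an extra generator.

\section{Statement of results}

\begin{thm}\label{thm:exact}
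The following are equivalent.
\begin{enumerate}
\item There is an $\ell$ such that every $Z_N$ has a Berezin formula of depth $\ell$.
\item Every $Z_N$ has a Berezin formula of depth two.
\item $K$ is admissible.
\end{enumerate}
Depth one is possible for every $N$ if and only if all $K_{jk}$ are even integers. If the $L_j$ are distinct, the necessity statements remain true when the formulas are required only for weights of the form $w_j=w^{L_j}$.
\end{thm}

For example, $\left(\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right)$ is admissible with two classes, while the integer matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ has no formulas of bounded depth. In the physical case $K_{jk}K_{jl}=K_{jj}K_{kl}$, so admissibility just means that all $\beta L_jL_k$ are integers.

\begin{thm}\label{thm:size}
Let $K$ be admissible.
\begin{enumerate}
\item $Z_N$ has a standard formula of dimension at most $M(\log_2(J\kappa)+5)+3$.
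\item Every standard formula for $Z_N$ has dimension at least $\lfloor M/2\rfloor\log_2(1+\min K_{jk})$.
\item $Z_N$ has a standard formula of dimension at most $DM$ in which $\gamma_0$, $\xi$ and the $\alpha_j$ have degree at most
\[
D=CJ(\log M)^2\log(\kappa M),
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{thm}

For $M$ particles of one integer charge $L$ at $\beta=1$, part 1 replaces the dimension $LM$ of \cite{WW} by $M(2\log_2L+5)+3$. This is smaller for all $M\ge2$ once $L\ge15$. In part 1 the form $\gamma_0$ may have high degree, because it stores the coefficients of the Boltzmann factor. Part 3 avoids this by an explicit construction from forms of low degree, and it has the following homogeneous version.

\begin{cor}
For one species of $M\ge2$ particles with exponent $\beta\in\Z_{>0}$, the partition function is the Hyperpfaffian of a form of degree $O((\log M)^2\log(\beta M))$ whose coefficients are single and double integrals. The implied constant is absolute.
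\end{cor}

Our last theorem has no arithmetic hypothesis.

\begin{thm}\label{thm:real}
For every symmetric $K$ with non-negative real entries there is a constant $C_K$ with the following property. For every $N$ and $0<\epsilon<1$, there are an even form $\gamma_0$ and continuous, polynomially bounded even forms $\alpha_j(x)$, in dimension at most $C_KM^2\log(M/\epsilon)$, such that
\[
\left|\,\BE\Bigg(\gamma_0+\sum_{j=1}^Jz_j\int_\R\alpha_j\,d\mu_j\Bigg)-Z_N\right|\le\epsilon Z_N
\]
for all weights and fugacities. The coefficient of each $z^\vM$, $\vM\in\cP$, approximates $Z_\vM$ with the same relative error.
\end{thm}

Since the forms do not depend on the weights, quotients of these Berezin integrals give gap probabilities with relative error $O(\epsilon)$ for $\epsilon\le1/2$, however small the probabilities are. We do not know whether the factor $M^2$ is optimal. All three theorems concern representations, and we make no claim that the Berezin integrals can be evaluated quickly.

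The algebraic tools are in \autoref{sec:lemmas}. We apply them to one population in \autoref{sec:canonical} and sum over populations in \autoref{sec:isocharge}. The necessity in Theorem \ref{thm:exact} is proved in \autoref{sec:necessity}, and the circle is treated in \autoref{sec:circular}.

\section{Algebraic lemmas}
\label{sec:lemmas}

\subsection{Ordered integrals}

Fix a parity pattern and a standard form $\omega$. For a population $\vM$, let $o\in\{0,1\}$ be the parity of $M_{r+1}+\cdots+M_J$, and put
\[
\sigma_\vM(x)=\prod_{a<b,\ s_a\sim s_b}\sgn(x_b-x_a),\qquad
G_\vM(x)=\int e^{\gamma_0}\alpha_{s_1}(x_1)\cdots\alpha_{s_m}(x_m)\,\xi^{o}\dvol .
\]
Here $\xi^0=1$. The following lemma extends the de Bruijn identities of \cite{deBruijn,LT02,WW} to several classes.

\begin{lem}\label{lem:expand}
$\displaystyle\BE(\omega)=\sum_\vM\frac{z^\vM}{\vM!}\int_{\R^m}\sigma_\vM G_\vM\,d\mu_\vM$, and the sum is finite.
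\end{lem}

\begin{proof}
For odd forms $g,g'$ we have $(1+g)(1+g')=e^{gg'}(1+g+g')$. By induction, odd forms $g_1,\ldots,g_p$ satisfy
\begin{equation}\label{eq:odd}
(1+g_1)\cdots(1+g_p)=\exp\Big(\sum_{a<b}g_ag_b\Big)\Big(1+\sum_ag_a\Big).
\end{equation}
Fix a class and let $f(x)=\sum_jz_jw_j(x)\alpha_j(x)$, summed over that class. Set
\[
g(t)=\int_{-\infty}^tf\,dx,\qquad h(t)=\int_{-\infty}^tgf\,dx,\qquad T=e^h(1+g).
\]
Since $gfg=0$, we have $T'=e^h(gf+f)=Tf$ almost everywhere, and $T(-\infty)=1$. Iterating the corresponding integral equation, which terminates by nilpotency, gives
\[
T(\infty)=\sum_p\int_{x_1<\cdots<x_p}f(x_1)\cdots f(x_p)\,dx
=\sum_p\frac1{p!}\int_{\R^p}\prod_{a<b}\sgn(x_b-x_a)\,f(x_1)\cdots f(x_p)\,dx.
\]
Expand $f$ by species. Reordering the particles changes the product of signs and the product of odd forms by the same sign. Hence $T(\infty)$ is the sum of
\begin{equation}\label{eq:term}
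\frac{z^\vM}{\vM!}\int\sigma_\vM(x)\,\alpha_{s_1}(x_1)\cdots\alpha_{s_m}(x_m)\,d\mu_\vM
\end{equation}
over the populations supported on the class.

Multiply these identities over the classes in increasing order. By \eqref{eq:odd}, the sum of \eqref{eq:term} over all populations of odd species is $e^H(1+\Gamma)$, where $H=\sum z_jz_k\eta_{j,k}$ and $\Gamma=\sum_{j>r}z_j\gamma_j$. The even part $e^H$ collects the terms with $o=0$, and the odd part $e^H\Gamma$ collects those with $o=1$. Finally, $\exp(H+\Gamma\xi)=e^H+e^H\Gamma\xi$. Multiply by $e^{\gamma_0}\prod_{j\le r}e^{z_j\gamma_j}$ and take the Berezin integral. Only populations with $m\le n$ contribute.
\end{proof}

For admissible $K$, define the polynomial
\[
P_\vM(x)=\prod_{a<b}(x_b-x_a)^{K_{s_as_b}},\qquad\text{so that}\qquad\Omega_\vM=\sigma_\vM P_\vM .
\]
It is \emph{compatible} with the pattern, meaning symmetric in the variables of each even species and alternating in those of each odd species. By Lemma \ref{lem:expand}, we obtain a standard formula as soon as
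\begin{equation}\label{eq:criterion}
G_\vM=P_\vM\quad(\vM\in\cP),\qquad G_\vM=0\quad(\vM\notin\cP).
\end{equation}

To argue in the other direction we use polarization. Fix $\vM$ and non-negative step functions $f_1,\ldots,f_m$, always of compact support. Take $z_j=1$ and
\begin{equation}\label{eq:polar}
w_j=\sum_{a:\,s_a=j}t_af_a,\qquad t_a\ge0.
\end{equation}
For $N=\vec L\cdot\vM$, the coefficient of $t_1\cdots t_m$ in $Z_N$ is
\[
B(f_1,\ldots,f_m)=\int\Omega_\vM(x)f_1(x_1)\cdots f_m(x_m)\,dx.
\]
Indeed, only the population $\vM$ contributes, and it does so in $\vM!$ equal ways. The same computation applies to the sum in Lemma \ref{lem:expand}, since $\sigma_\vM G_\vM$ is symmetric within each species.

\subsection{Networks}

A \emph{factorization of degree} $d$ of a function $F(x_1,\ldots,x_M)$, with $d$ even, consists of forms $A_i(x)\in\bigwedge^d(\R^{dM})$ such that
\[
F(x_1,\ldots,x_M)=\int A_1(x_1)\cdots A_M(x_M)\dvol .
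\]
We can raise $d$ by two by multiplying each $A_i$ by its own pair of new generators. Functions of fewer variables are regarded as functions of $M$ variables.

A \emph{network} is a finite multigraph whose vertices are distributed among $M$ \emph{slots}. Each edge carries a label in $\{0,\ldots,q-1\}$. A vertex $v$ in slot $i$ has a real factor $W_v$ which depends only on $x_i$ and on the labels of the edges at $v$. The \emph{value} of the network is the sum of $\prod_vW_v$ over all labelings.

\begin{lem}\label{lem:network}
If each slot contains at most $h$ ends of edges, then the value has a factorization of degree $2h\lceil\log_2q\rceil$. The coefficients of $A_i$ are linear combinations of products containing one value of each $W_v$ in slot $i$.
\end{lem}

\begin{proof}
Let $b=\lceil\log_2q\rceil$. Give each edge $4b$ generators, paired into $2$-forms $u_{l,0},u_{l,1}$ for $l\in\ul b$. For a label $k$ with binary digits $k_l$, attach $E_k=\prod_lu_{l,k_l}$ to one end of the edge and $E'_k=\prod_lu_{l,1-k_l}$ to the other. Then $E_kE'_{k'}$ is the volume form of the edge if $k=k'$, and is zero otherwise.

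To each vertex associate the sum, over the labels of its ends, of $W_v$ times the forms attached to those ends. Let $A_i$ be the product of these sums over slot $i$. The Berezin integral of $A_1\cdots A_M$ is the value of the network. If slot $i$ has $h_i$ ends, then $A_i$ has degree $2bh_i$, and there are $\sum_i2bh_i$ generators. Multiply $A_i$ by $2b(h-h_i)$ new generators to finish.
\end{proof}

\subsection{Powers of a circuit}

A \emph{circuit} is a sequence of nodes. There is one node for each input $x_1,\ldots,x_M$. Every other node is the constant $1$, a real linear combination of at most two earlier nodes, or a product of two earlier nodes. The \emph{formal degree} $\deg v$ is $1$ at inputs and constants, the maximum of the incoming degrees at linear nodes, and their sum at product nodes. Let $f_v$ be the polynomial computed at $v$.

\begin{lem}\label{lem:power}
Suppose a circuit has $S$ nodes, all of formal degree at most $\delta$. Let $r_v\ge0$ be integers with sum $R$. Then $\prod_vf_v^{r_v}$ has a factorization of degree $O\big((S/M)\log(2+\delta R)\big)$ with polynomial $A_i$.
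\end{lem}

\begin{proof}
Join each node to the nodes from which it is computed. By inserting $O(S)$ linear nodes which merely copy a value, we may assume that each node has at most two outgoing edges. Label the edges by non-negative integers. At a node $v$, let $k$ be $r_v$ plus the sum of the outgoing labels, and let $k',k''$ be the incoming labels. Define
\[
W_v=\begin{cases}
x_i^k&\text{at the input }x_i,\\
1&\text{at a constant},\\
\mathbf 1[k'=k''=k]&\text{at a product},\\
\mathbf 1[k'+k''=k]\binom{k}{k'}a^{k'}b^{k''}&\text{if }f_v=af_{v'}+bf_{v''}.
\end{cases}
\]
At a linear node with one incoming edge, take $k''=0$.

We claim that $\prod_vf_v^{r_v}$ is the sum of $\prod_vW_v$ over all labelings. Consider the last node $v$, which has no outgoing edges. If it is an input or a constant, then $W_v=f_v^{r_v}$. Otherwise, by the binomial theorem in the linear case,
\[
f_v^{r_v}=\sum_{k',k''}W_v\,f_{v'}^{k'}f_{v''}^{k''}.
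\]
Delete $v$ and add $k',k''$ to $r_{v'},r_{v''}$. The claim follows by induction on the number of nodes. When $W_v\neq0$, this step does not increase $\sum_ur_u\deg u$. Therefore all labels in a nonzero term are at most $\delta R$.

Put the input $x_i$ in slot $i$ and spread the other nodes evenly among the slots. Lemma \ref{lem:network} applies with $h=O(S/M)$ and $q=1+\delta R$.
\end{proof}

The exponents $r_v$ thus affect only the range of the labels, and that range enters the degree through its logarithm.

\subsection{Independent forms}

Let $\kappa$ be a positive integer and fix a parity pattern. We encode a sorted list of exponents in the manner of Elias \cite{Elias}. Put $b=\lceil\log_2(J\kappa)\rceil+1$. Take generators $\theta_1,\ldots,\theta_M$ and $\tau_1,\ldots,\tau_{2M-1}$, together with $M$ further blocks of $b$ generators. Each block has at least $J\kappa$ basis monomials of each parity. In block $i$, choose distinct basis monomials $\rho_i(j,c)$, for $j\in\ul J$ and $0\le c<\kappa$, having the parity of species $j$. For $e=\kappa h+c$ with $0\le h<M$, define
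\[
u_{j,e}=\sum_{i=1}^M\theta_i\,\tau_{h+i}\,\rho_i(j,c).
\]
This form has the parity of species $j$. Any product of more than $M$ such forms vanishes.

\begin{lem}\label{lem:independent}
Let $\nu$ range over the multisets of at most $M$ pairs $(j,e)$ in which no pair belonging to an odd species is repeated. The products $u_\nu=\prod_{(j,e)\in\nu}u_{j,e}$, each taken in some fixed order, are linearly independent.
\end{lem}

\begin{proof}
Suppose there is a nontrivial relation. Among the multisets occurring in it, choose $\nu=\{(j_a,\kappa h_a+c_a)\}_{a=1}^m$ with $\sum h_a^2$ maximal, numbered so that $h_1\le\cdots\le h_m$. The numbers $y_a=h_a+a$ increase strictly, so
\[
Y=\prod_{a=1}^m\theta_a\,\tau_{y_a}\,\rho_a(j_a,c_a)
\]
is, up to sign, a basis monomial.

Suppose $\pm Y$ arises in expanding $u_{\nu'}$, where $\nu'$ occurs in the relation. Then $\nu'$ has $m$ elements. Number them so that the $a$th supplies $\theta_a$. Block $a$ shows that $(j_a',c_a')=(j_a,c_a)$. The generators $\tau$ show that $h'_a=y_{\pi(a)}-a$ for some permutation $\pi$. Hence
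\[
\sum_ah_a'^{\,2}-\sum_ah_a^2=2\sum_aa\,(y_a-y_{\pi(a)}),
\]
which is positive unless $\pi$ is the identity, by the rearrangement inequality. Maximality forces $\nu'=\nu$, with the same arrangement of pairs. So the occurrences of $Y$ differ only by permutations of equal factors. Those factors are even, so the occurrences all have the same sign. Thus $Y$ does not cancel, a contradiction.
\end{proof}

\section{Canonical ensemble}
\label{sec:canonical}

\subsection{Integer exponents}

\begin{lem}\label{lem:integer}
Let $K$ be admissible and let $\vM$ have at most $M$ particles. Then $P_\vM$ has a factorization of degree $O(J(\log M)^2\log(\kappa M))$ with polynomial $A_i$.
\end{lem}

\begin{proof}
For each species $j$ that is present and each $b\in\ul m$, let $p_{j,b}=\prod_{a<b,\ s_a=j}(x_b-x_a)$. Then
\[
P_\vM=\prod_{j,b}p_{j,b}^{\,K_{js_b}}.
\]
By Lemma \ref{lem:circuit} in the appendix, all the $p_{j,b}$ are computed by one circuit with $O(JM(\log M)^2)$ nodes and formal degree $O(M^2)$. The exponents have sum at most $\kappa M^2$. Apply Lemma \ref{lem:power}.
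\end{proof}

\begin{proof}[Proof of the Corollary]
Let $A_i$ be a factorization of $\prod_{a<b}(x_b-x_a)^\beta/M!$ of the degree $d$ given by Lemma \ref{lem:integer}. With new generators $\theta_i$, and $\theta_i'$ in the even case, put
\[
\alpha_1(x)=\sum_i\theta_i\theta_i'A_i(x)\quad(\beta\text{ even}),\qquad
\alpha_1(x)=\sum_i\theta_iA_i(x)\quad(\beta\text{ odd}).
\]
Summing over the $M!$ assignments of particles to slots gives $\int\alpha_1(x_1)\cdots\alpha_1(x_M)\dvol=\prod_{a<b}(x_b-x_a)^\beta$. Products of any other length have integral zero. Take $\gamma_0=0$. If $\beta$ and $M$ are both odd, let $\xi$ be the product of $d+1$ further generators, and otherwise let $\xi=0$. Then \eqref{eq:criterion} holds. The form \eqref{eq:standard} is homogeneous, of degree $d+2$ for even $\beta$ and $2d+2$ for odd $\beta$.
\end{proof}

\subsection{Real exponents}

The next lemma is a form of Kahane's theorem \cite{Kahane}. We include a proof because we need the bound on $q$.

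\begin{lem}\label{lem:helix}
For each real $a\ge0$ there is $C_a$ with the following property. For $0<\delta<1$ there is a symmetric kernel $k_a(x,y)=\sum_{t=1}^qf_t(x)g_t(y)$, with $q\le(2/\delta)^{C_a}$, such that
\[
e^{-\delta}|x-y|^a\le k_a(x,y)\le e^{\delta}|x-y|^a\qquad\text{for all }x,y\in\R.
\]
The functions $f_t,g_t$ are real, continuous and $O((1+|x|)^a)$, with a constant that may depend on $\delta$.
\end{lem}

\begin{proof}
The kernel $(x-y)^{2p}$ is exactly a sum of $2p+1$ products of monomials. Multiplying by such a kernel, we reduce to $0<a<2$. Put $c=\min(a,2-a)$ and
\[
g(t)=e^{-at/2}\,\big|e^{ie^t}-1\big|\le2e^{-c|t|/2},\qquad I=\int_\R g^2\,dt .
\]
For $T\ge1$, let $d=\lceil e^{2T}\rceil$, $h=2T/d$ and $\lambda_l=e^{lh}$ for $l\in\Z$. For $p\in\ul d$, define
\[
\phi_p(x)=\sqrt h\sum_{l\equiv p\ (\mathrm{mod}\ d)}\lambda_l^{-a/2}\big(e^{i\lambda_lx}-1\big).
\]
The series converges locally uniformly. Let $u=|x-y|>0$ and $t_l=lh+\log u$. The $l$th term of $\phi_p(x)-\phi_p(y)$ has modulus $\sqrt h\,u^{a/2}g(t_l)$.

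Within a residue class the $t_l$ are spaced $2T$ apart. Exactly one lies in $[-T,T)$, and the values of $g$ at the others sum to $O(e^{-cT/2})$. Squaring and summing over $p$ gives
\[
u^{-a}\sum_{p=1}^d|\phi_p(x)-\phi_p(y)|^2=h\sum_{t_l\in[-T,T)}g(t_l)^2+O(Te^{-cT/2}),
\]
where the constants depend only on $a$. On $[-T,T]$ we have $(g^2)'=O(e^T)$. So the Riemann sum on the right equals $I+O(The^T+e^{-cT})$. The total error is $O(e^{-cT/4})$, uniformly in $x$ and $y$.

For a suitable $T=O(\log(2/\delta))$, the kernel $k_a=I^{-1}\sum_p|\phi_p(x)-\phi_p(y)|^2$ therefore satisfies the inequalities. Expanding the squares writes it as a sum of $2d+2$ real products. Taking $y=0$ shows that $|\phi_p(x)|^2=O(|x|^a)$, which gives the growth bound.
\end{proof}

\begin{lem}\label{lem:real}
Let $\vM$ have at most $M$ particles and let $0<\epsilon<1$. There is a function $F_\vM$, symmetric within each species, such that $|F_\vM-\Omega_\vM|\le\epsilon\,\Omega_\vM$ everywhere. It has a factorization of degree $O_K(M\log(M/\epsilon))$ with continuous, polynomially bounded $A_i$.
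\end{lem}

\begin{proof}
Take $\delta=\epsilon/M^2$ and $F_\vM=\prod_{a<b}k_{K_{s_as_b}}(x_a,x_b)$. This lies between $e^{-\epsilon/2}\Omega_\vM$ and $e^{\epsilon/2}\Omega_\vM$. It is the value of a network on the complete graph with vertex $a$ in slot $a$. An edge $a<b$ with label $t$ contributes $f_t(x_a)$ to $W_a$ and $g_t(x_b)$ to $W_b$, and we pad the sums with zero terms to a common length $q$. Apply Lemma \ref{lem:network} with $h=M-1$.
\end{proof}

\section{Isocharge grand canonical ensemble}
\label{sec:isocharge}

\subsection{Summing over populations}

The factorizations above depend on the population. We now combine them into one standard form.

\begin{lem}\label{lem:assemble}
Fix a parity pattern. For each $\vM\in\cP$, let $F_\vM$ be a compatible function having a factorization of degree $d$ with continuous, polynomially bounded $A_i$. Put $d'=d+4\lceil\log_2|\cP|\rceil+2$. There is a standard form in dimension $d'M+2$, with $\gamma_0,\xi,\alpha_j$ of degree at most $d'$, such that $G_\vM=F_\vM$ for $\vM\in\cP$ and $G_\vM=0$ otherwise.
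\end{lem}

\begin{proof}
Let $A_i^\vM$ be a factorization of $F_\vM/\vM!$, using the same $dM$ generators for all populations. The indicator that $M$ elements of $\cP$ are all equal is the value of a network on a path, with $q=|\cP|$ and $h=2$. Let $E_i(\vM)$ be its factorization from Lemma \ref{lem:network}, in separate generators. Set $s_i(\vM)=0$ for $m<i\le M$. For $0\le j\le J$, define
\[
C_i^j(x)=\sum_{\vM\in\cP:\ s_i(\vM)=j}E_i(\vM)A_i^\vM(x).
\]
Adjoin generators $\theta_i,\theta_i'$ for $1\le i\le M+1$, with volume form $\prod_i\theta_i\theta_i'$. Put $\xi=\theta_{M+1}$ and
\begin{gather*}
\alpha_j(x)=\sum_{i=1}^M\theta_i\theta_i'C_i^j(x)\quad(j\le r),\qquad
\alpha_j(x)=\sum_{i=1}^M\theta_iC_i^j(x)\quad(j>r),\\
\gamma_0=\sum_{i=1}^M\theta_i\theta_i'C_i^0(0)+\theta_{M+1}\theta'_{M+1}-\sum_{1\le a<b\le M+1}\theta'_a\theta'_b .
\end{gather*}
For a set $S$, write $\theta_S$ and $\theta'_S$ for the products in increasing order. By the even part of \eqref{eq:odd},
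\[
\exp\Big(-\sum_{a<b}\theta'_a\theta'_b\Big)=\sum_{|S|\text{ even}}(-1)^{|S|/2}\theta'_S .
\]
Also, $(-1)^{|S|/2}\theta'_S\theta_S=\prod_{i\in S}\theta_i\theta_i'$ when $|S|$ is even.

Now expand $G_\vM$. In a nonzero term the particles choose distinct slots, by an injection $\iota:\ul m\to\ul M$. Let $S$ consist of the slots of the odd particles, together with $M+1$ if $o=1$. Its size is even. Every $\theta_i$ not supplied by a particle or by $\xi$ must come from the term of $\gamma_0$ containing $\theta_i\theta_i'$. The remaining factor $\theta'_S$ must come from the exponential displayed above. Integrating out the $\theta_i,\theta_i'$ leaves
\[
\sgn(\iota)\prod_{a=1}^mC_{\iota(a)}^{s_a}(x_a)\prod_{i\in\ul M\setminus\iota(\ul m)}C_i^0(0),
\]
where $\sgn(\iota)$ is the sign of the permutation that sorts the slots of the odd particles.

Integrating out the generators of the $E_i$ forces all slots to use the same population in $\cP$. Counting the slots of each species shows that this population is $\vM$, and that $\iota$ is a permutation of $\ul m$ preserving species. So $G_\vM=0$ if $\vM\notin\cP$. If $\vM\in\cP$, each of the $\vM!$ such permutations contributes $F_\vM(x)/\vM!$, by compatibility.
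\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}, part 3]
Apply Lemma \ref{lem:assemble} to $F_\vM=P_\vM$, using Lemma \ref{lem:integer} and $\log|\cP|=O(J\log M)$. This gives \eqref{eq:criterion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Declare every species even, so that $\sigma_\vM=1$ and $\omega=\gamma_0+\sum_jz_j\gamma_j$. Apply Lemma \ref{lem:assemble} to the functions of Lemma \ref{lem:real}. The dimension is $O_K(M^2\log(M/\epsilon))$. By Lemma \ref{lem:expand},
\[
\BE(\omega)=\sum_{\vM\in\cP}\frac{z^\vM}{\vM!}\int F_\vM\,d\mu_\vM .
\]
Now integrate the pointwise bound of Lemma \ref{lem:real} against the non-negative measures $\mu_\vM$.
\end{proof}

\subsection{The least dimension}

\begin{proof}[Proof of Theorem \ref{thm:size}, part 1]
Use the forms of Lemma \ref{lem:independent} to define
\[
\alpha_j(x)=\sum_{e=0}^{\kappa M-1}x^eu_{j,e}.
\]
Let $\xi$ be a new generator, and add one more generator if necessary to make their number even. For each population with $m\le M$, prescribe
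\[
\Lambda\big(u_{s_1,e_1}\cdots u_{s_m,e_m}\xi^o\big)=
\begin{cases}
\text{the coefficient of }x_1^{e_1}\cdots x_m^{e_m}\text{ in }P_\vM&\text{if }\vM\in\cP,\\
0&\text{otherwise.}
\end{cases}
\]
By compatibility, these values respect reordering within a species, and they vanish when an odd factor is repeated. By Lemma \ref{lem:independent}, they therefore extend to a linear functional $\Lambda$ on the even forms.

In even dimension, the Berezin integral of a product is a nondegenerate pairing on even forms. So $\Lambda(\cdot)=\int\Phi\,(\cdot)\dvol$ for some even $\Phi$. Adjoin two last generators $\zeta,\zeta'$ and put $\gamma_0=\Phi\zeta\zeta'$. Then $e^{\gamma_0}=1+\Phi\zeta\zeta'$, and only the second term contributes to $G_\vM$. For $\vM\in\cP$, the degree of $P_\vM$ in each variable is less than $\kappa M$, so \eqref{eq:criterion} holds. The number of generators is at most
\[
Mb+M+(2M-1)+4\le M(\log_2(J\kappa)+5)+3.\qedhere
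\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}, part 2]
Take a standard formula of dimension $n$ and a population $\vM\in\cP$ with $M$ particles. By Lemma \ref{lem:expand} and polarization, $G_\vM=P_\vM$ almost everywhere. Split the variables into $x'=(x_1,x_3,\ldots)$ and $x''=(x_2,x_4,\ldots)$. Collect the factors of $G_\vM$ involving $x'$ and expand their product in a basis of $\bigwedge(\R^n)$. This writes $G_\vM$ as a sum of $2^n$ products $f(x')g(x'')$. Hence every minor of order $2^n+1$ of the kernel $P_\vM(x',x'')$ vanishes almost everywhere. These minors are polynomials, so they vanish identically.

For $1\le a\le M/2$, put $x_{2a-1}=a+\delta u_a$, $x_{2a}=a+\delta v_a$ and $k_a=K_{s_{2a-1}s_{2a}}$. If $M$ is odd, put $x_M=0$. As $\delta\to0$,
\[
\delta^{-\sum_ak_a}P_\vM\longrightarrow c\prod_a(v_a-u_a)^{k_a},\qquad c\ne0.
\]
The minors of order $2^n+1$ of the limit also vanish. By the binomial theorem the limit has rank $\prod_a(k_a+1)$. Thus $2^n\ge(1+\min K_{jk})^{\lfloor M/2\rfloor}$.
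\end{proof}

\section{Necessity of the parity condition}
\label{sec:necessity}

Theorem \ref{thm:size} proves the existence statements in Theorem \ref{thm:exact}. Note that when all entries of $K$ are even, the standard form has depth one. For necessity, we show that the singularities of the Boltzmann factor can bind arbitrarily many particles together.

\subsection{Fusing particles}

Consider $m$ particles with symmetric exponents $k_{ab}\ge0$ and Boltzmann factor $\Omega=\prod_{a<b}|x_b-x_a|^{k_{ab}}$. To \emph{fuse} $a$ and $b$ is to replace them by one particle whose exponent with each other particle $c$ is $k_{ac}+k_{bc}$. We permit this only when $k_{ab}\notin2\Z$. The system is \emph{fusible} if permitted fusions reduce it to one particle. A population is fusible if the system $k_{ab}=K_{s_as_b}$ is.

\begin{lem}\label{lem:diagonal}
If the system is fusible, then for every $D\ge1$ there are finitely supported real signed measures $\nu_{a,p}$, for $a\in\ul m$ and $p\in\ul D$, with pairwise disjoint supports, such that
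\[
\int\Omega\,d\nu_{1,p_1}(x_1)\cdots d\nu_{m,p_m}(x_m)=\mathbf 1[p_1=\cdots=p_m].
\]
\end{lem}

\begin{proof}
For $m=1$, take unit masses at $D$ distinct points. For $m>1$, relabel so that the first fusion joins $1$ and $m$, and put $k=k_{1m}$. Let $\Omega'(x_1,\ldots,x_{m-1})$ belong to the fused system. Induction supplies measures $\nu_{a,p}$, $a<m$, for $\Omega'$. Let $X_a$ be the union over $p$ of their supports, and let $X=X_1\times\cdots\times X_{m-1}$. Choose disjoint open intervals $I_t\ni t$, for $t\in X_1$, such that $I_t$ contains no other point of $\bigcup_aX_a$.

Fix $t\in X_1$. For $x\in X$, consider $y\mapsto\Omega(x,y)$ on $I_t$. If $x_1\ne t$, this function is smooth. If $x_1=t$, it equals $|y-t|^ku(y)$, with $u$ smooth and $u(t)=\Omega'(x)$. For $u,v$ smooth on $I_t$, the rule
\[
v(y)+|y-t|^ku(y)\longmapsto u(t)
\]
is a well-defined linear functional. Indeed, if the left side vanished on $I_t\setminus\{t\}$ with $u(t)\ne0$, then $|y-t|^k$ would be smooth near $t$, contrary to $k\notin2\Z$.

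On a finite-dimensional space of functions, every linear functional is a finite combination of point evaluations. So there is a finitely supported signed measure $\lambda_t$ on $I_t\setminus\{t\}$ such that
\[
\int\Omega(x,y)\,d\lambda_t(y)=\mathbf 1[x_1=t]\,\Omega'(x)\qquad(x\in X).
\]
Let $\nu_{m,p}$ be the sum of the $\lambda_t$ over $t$ in the support of $\nu_{1,p}$. Integrating first against $\nu_{m,p_m}$ forces $p_1=p_m$ and leaves the integral of $\Omega'$. The supports remain disjoint.
\end{proof}

\begin{lem}\label{lem:depth}
Let $\vM$ be fusible with $m\ge2$ particles, and let $N=\vec L\cdot\vM$. Then $Z_N$ has no Berezin formula of depth less than $m$, even if the formula is required only for weights which are step functions.
\end{lem}

\begin{proof}
Suppose it has one, of depth $\ell<m$. Substitute the weights \eqref{eq:polar}. Each coefficient of $\omega$ becomes a polynomial of degree at most $\ell$ in the $t_a$. Its coefficient of $\prod_{a\in S}t_a$ is multilinear in $(f_a)_{a\in S}$. Since $\BE(\omega)$ is a fixed polynomial in the coefficients of $\omega$, extracting $t_1\cdots t_m$ gives
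\[
B(f_1,\ldots,f_m)=\sum_{i=1}^RB_i'\big((f_a)_{a\in S_i}\big)\,B_i''\big((f_a)_{a\notin S_i}\big),\qquad\emptyset\ne S_i\subseteq\ul{m-1},
\]
with finitely many multilinear forms $B_i',B_i''$. By multilinearity, this extends to complex step functions.

Take $D=R+1$ in Lemma \ref{lem:diagonal}, and spread each point mass uniformly over a short interval. Since $\Omega_\vM$ is continuous, we obtain step functions $f_{a,p}$ with
\[
\big|B(f_{1,p_1},\ldots,f_{m,p_m})-\mathbf 1[p_1=\cdots=p_m]\big|<D^{-m}
\]
for all $p_1,\ldots,p_m$. For $v\in\mathbb C^D$, put $f_a^v=\sum_pv_pf_{a,p}$. The functions $B_i'((f_a^v)_{a\in S_i})$ are $R$ homogeneous polynomials of positive degree in $R+1$ variables. They therefore have a common zero $v\ne0$. Scale it so that $v_p=1=\max_l|v_l|$ for some $p$. Then
\[
B(f_1^v,\ldots,f_{m-1}^v,f_{m,p})=0.
\]
But this number differs from $v_p^{m-1}=1$ by less than $D^{m-1}D^{-m}\le1$, a contradiction.
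\end{proof}

\subsection{Large fusible populations}

Let $e_j$ be the population consisting of one particle of species $j$. If $A$ and $A'$ are fusible populations and $A^TKA'\notin2\Z$, then $A+A'$ is fusible: reduce each to one particle, then fuse the two.

\begin{lem}\label{lem:large}
If $K$ is not admissible, there are arbitrarily large fusible populations.
\end{lem}

\begin{proof}
Suppose first that $b=K_{jj}\notin\Z$ for some $j$. Call $p\ge1$ \emph{good} if $pe_j$ is fusible and $pb\notin2\Z$. Then $1$ is good and $2e_j$ is fusible. Let $p$ be good, so that $(p+1)e_j$ is fusible. If $p+1$ is not good, then $pb\equiv-b\pmod2$. In that case $2pb\equiv-2b\not\equiv0$ and $(p+2)b\equiv b\not\equiv0$ modulo $2$, so $p+2$ is good. Hence there are arbitrarily large good $p$.

We may now assume that the diagonal is integral. If some $K_{jk}\notin\Z$, or if some $K_{jk}$ is odd while $K_{kk}$ is even, then
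\[
(e_j+pe_k)^TKe_k=K_{jk}+pK_{kk}\notin2\Z\qquad(p\ge0).
\]
By induction, every $e_j+pe_k$ is fusible.

In the remaining case $K$ is integral, and whenever $K_{jk}$ is odd, so are $K_{jj}$ and $K_{kk}$. As $K$ is not admissible, there are $j,k,l$ with $K_{jk},K_{jl}$ odd and $K_{kl}$ even. The population $A=e_j+e_k$ is fusible, $A^TKA$ is even, and $e_l^TKA$ is odd. So every $e_l+pA$ is fusible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We have shown that 3 implies 2, and 2 trivially implies 1. Lemmas \ref{lem:depth} and \ref{lem:large} show that 1 implies 3. If some $K_{jk}\notin2\Z$, then $e_j+e_k$ is fusible, so Lemma \ref{lem:depth} excludes depth one.

Finally, suppose the $L_j$ are distinct and a formula holds whenever $w_j=w^{L_j}$. Let $\mathcal C$ be the convex hull of $\{(t^{L_1},\ldots,t^{L_J}):0\le t\le1\}$. It contains $0$ and spans $\R^J$, so it has nonempty interior. Fix finitely many disjoint bounded intervals. Suppose $(w_1,\ldots,w_J)$ takes a constant value in $\mathcal C$ on each of them and vanishes elsewhere. By rapid periodic oscillation on each interval, it is a weak-$*$ limit in $L^\infty$ of vectors $(w^{L_1},\ldots,w^{L_J})$, with $0\le w\le1$ a step function supported on those intervals.

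Tensor products of these bounded sequences also converge weak-$*$, and all our kernels are locally bounded. So the formula passes to the limit. Both sides are polynomials in the heights of the steps, and they agree on an open set. The formula therefore holds for all step function weights, which is all that Lemma \ref{lem:depth} needs.
\end{proof}

\section{Circular ensembles}
\label{sec:circular}

In the physical case, the constructions carry over to particles $e^{i\vartheta}$ on the unit circle with integrable weights $v_j(\vartheta)\ge0$. Omit any species that occurs in no population of $\cP$. Put $x=\tan(\vartheta/2)$ for $-\pi<\vartheta<\pi$, so that
\[
|e^{i\vartheta}-e^{i\vartheta'}|=\frac{2|x-x'|}{\sqrt{(1+x^2)(1+x'^2)}}.
\]
In every population of $\cP$, the exponents involving a given particle of species $j$ have sum $T_j=\beta L_j(N-L_j)$. Hence the circular partition function is $Z_N$ for the measures
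\[
d\mu_j=\Big(\frac2{1+x^2}\Big)^{T_j/2}v_j(\vartheta)\,d\vartheta .
\]
These need not have all moments finite. However, Lemma \ref{lem:expand} uses only the integrability of $\alpha_j$, so it is enough that $\alpha_j(x)=O((1+|x|)^{T_j})$.

For Theorem \ref{thm:real}, this follows from the growth bound in Lemma \ref{lem:helix}. In parts 1 and 3 of Theorem \ref{thm:size}, each $\alpha_j$ is a polynomial, and we delete its terms of degree greater than $T_j$. This preserves \eqref{eq:criterion}, because for $\vM\in\cP$ the polynomial $P_\vM$ has degree $T_{s_a}$ in $x_a$. Thus Theorem \ref{thm:real} holds on the circle for all $\beta>0$ and all positive charges. Parts 1 and 3 of Theorem \ref{thm:size} hold there whenever all $\beta L_jL_k$ are integers.

\appendix
\section{Appendix}

We supply the circuit used in Lemma \ref{lem:integer}. It is an accumulating remainder tree, as in \cite{CGH}. The only additional point is to bound its formal degree.

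\begin{lem}\label{lem:circuit}
For $M\ge2$ and $I\subseteq\ul M$, one circuit with $O(M(\log M)^2)$ nodes and formal degree $O(M^2)$ computes all the products $\prod_{a\in I,\ a<b}(x_b-x_a)$, $b\in\ul M$.
\end{lem}

\begin{proof}
Pad the inputs with zeros so that their number is a power of two. We represent polynomials in an auxiliary variable $t$ by their coefficients and use two standard algorithms \cite[Chapters 8 and 9]{GG}.

First, the fast Fourier transform multiplies two polynomials of degree $O(\ell)$ with $O(\ell\log2\ell)$ nodes. It consists of linear operations and one layer of bilinear products, so formal degrees add. Complex numbers are represented by pairs of real nodes.

Second, let $\ell$ be a power of two, let $P$ be monic of degree $\ell$, and let $\deg R<3\ell$. Then $R\bmod P$ can be computed with $O(\ell\log2\ell)$ nodes. One inverts $\tilde P(t)=t^\ell P(1/t)$ modulo $t^{2\ell}$ by Newton's iteration $g\mapsto2g-\tilde Pg^2$, starting from $1$ and doubling the precision at each step. One further multiplication gives the quotient, and another gives the remainder. Let the coefficients of $P$ and $R$ have formal degrees at most $\delta_P$ and $\delta_R$. Each of the $\log_2(2\ell)$ Newton steps changes a formal degree $\delta$ into at most $2\delta+\delta_P$. So the remainder has formal degree at most $\delta_R+O(\ell\delta_P)$.

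For each dyadic interval $V$ of indices, compute from the leaves upward
\[
P_V=\prod_{a\in V}(t-x_a),\qquad Q_V=\prod_{a\in V\cap I}(t-x_a).
\]
Their coefficients have formal degree at most $|V|$. Then compute from the root downward
\[
R_V=\Big(\prod_{a\in I,\ a<\min V}(t-x_a)\Big)\bmod P_V .
\]
At the root this is $1$. If $V$ has left half $V'$ and right half $V''$, then
\[
R_{V'}=R_V\bmod P_{V'},\qquad R_{V''}=(R_VQ_{V'})\bmod P_{V''}.
\]
Each of the $O(\log M)$ levels uses $O(M\log M)$ nodes. A downward step from $V$ adds $O(|V|^2)$ to the formal degree, for a total of $O(M^2)$. At the leaf $\{b\}$, reduction modulo $t-x_b$ gives the required product.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.
\bibitem{deBruijn} N. G. de Bruijn, On some multiple integrals involving determinants, \emph{J. Indian Math. Soc.} 19 (1955), 133--151.
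\bibitem{CGH} E. Costa, R. Gerbicz and D. Harvey, A search for Wilson primes, \emph{Math. Comp.} 83 (2014), 3071--3091.
\bibitem{Dyson} F. J. Dyson, Statistical theory of the energy levels of complex systems I, \emph{J. Math. Phys.} 3 (1962), 140--156.
\bibitem{Elias} P. Elias, Efficient storage and retrieval by content and address of static files, \emph{J. ACM} 21 (1974), 246--260.
\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
\bibitem{FS} P. J. Forrester and C. D. Sinclair, A generalized plasma and interpolation between classical random matrix ensembles, arXiv:1012.0597.
\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem{Halperin} B. I. Halperin, Theory of the quantized Hall conductance, \emph{Helv. Phys. Acta} 56 (1983), 75--102.
\bibitem{ILO} S. Iblisdir, J. I. Latorre and R. Or\'us, Entropy and exact matrix product representation of the Laughlin wave function, arXiv:cond-mat/0609088.
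\bibitem{IW} C. Ikenmeyer and M. Walter, Hyperpfaffians and geometric complexity theory, arXiv:1912.09389.
\bibitem{Kahane} J.-P. Kahane, H\'elices et quasi-h\'elices, in \emph{Mathematical Analysis and Applications, Part B}, Academic Press, 1981, 417--433.
\bibitem{KMZ} S. Kopparty, G. Moshkovitz and J. Zuiddam, Geometric rank of tensors and subrank of matrix multiplication, arXiv:2002.09472.
\bibitem{LT02} J.-G. Luque and J.-Y. Thibon, Pfaffian and hafnian identities in shuffle algebras, arXiv:math/0204026.
\bibitem{LT03} J.-G. Luque and J.-Y. Thibon, Hankel hyperdeterminants and Selberg integrals, arXiv:math-ph/0211044.
\bibitem{Malod} G. Malod, The complexity of polynomials and their coefficient functions, \emph{Proc. IEEE Conference on Computational Complexity}, 2007.
\bibitem{Naslund} E. Naslund, The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$, \emph{J. Combin. Theory Ser. A} 174 (2020).
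\bibitem{RSX} B. Rider, C. D. Sinclair and Y. Xu, A solvable mixed charge ensemble on the line: global results, \emph{Probab. Theory Related Fields} 155 (2013).
\bibitem{SP} L. \v Samaj and J. K. Percus, A functional relation among the pair correlations of the two-dimensional one-component plasma, \emph{J. Stat. Phys.} 80 (1995), 811--824.
\bibitem{S1} C. D. Sinclair, Ensemble averages when $\beta$ is a square integer, arXiv:1008.4362.
\bibitem{S2} C. D. Sinclair, The partition function of multicomponent log-gases, arXiv:1201.0223.
\bibitem{S3} C. D. Sinclair, The Hirota identity for hyperpfaffian $\tau$-functions in charge-$L$ ensembles, arXiv:2603.25866.
\bibitem{SW} C. D. Sinclair and J. M. Wells, Hyperpfaffian correlations for beta-ensembles: beta an even square integer, arXiv:2509.05487.
\bibitem{Valiant} L. G. Valiant, Completeness classes in algebra, \emph{Proc. 11th ACM Symposium on Theory of Computing}, 1979, 249--261.
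\bibitem{Wolff} E. D. Wolff, Constellation ensembles and interpolation in ensemble averages, arXiv:2108.05656.
\bibitem{WW} E. D. Wolff and J. M. Wells, The partition function of log-gases with multiple odd charges, arXiv:2105.14378.
\end{thebibliography}

\end{document}
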